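\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}
\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}

\newcommand{\pref}{\succsim}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Approximate Extensions of the Probabilistic Serial Rule to Preferences with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz, Luo, and Rizkallah proved that, with three or more agents who may report indifferences, no ex post efficient and weakly strategyproof random assignment rule agrees with the probabilistic serial (PS) rule on all strict profiles. We ask how much of her PS allocation an agent has to give up, and show that the answer is a constant fraction. For every number of agents, we construct an anonymous, neutral, ex post efficient, and lexicographically strategyproof rule on the full preference domain that, at every strict profile, gives each agent at least a quarter of her PS probability of receiving one of her $k$ best objects, for all $k$ at once. Random serial dictatorship guarantees no constant fraction. In the other direction, an ex post efficient and weakly strategyproof rule cannot guarantee more than $18/19$ with four or more agents, and under lexicographic strategyproofness the bound tends to $6/7$ as the number of agents grows. With ten or more agents, the probability of \emph{missing} the $k$ best objects cannot be kept within any finite factor of its PS value.
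\end{abstract}

\maketitle

\section{Introduction}

A random assignment rule allocates $n$ objects to $n$ agents by lottery, one object each, on the basis of the agents' rankings. Two rules dominate the literature. Under \emph{random serial dictatorship (RSD)}, the agents choose one after another in a random order~\cite{AS98}. Under the \emph{probabilistic serial (PS)} rule of Bogomolnaia and Moulin~\cite{BM01}, they consume probability shares simultaneously. If rankings are strict and lotteries are compared by stochastic dominance (SD), then PS is efficient, envy-free, and weakly strategyproof.

Indifferences change the picture. The extension of PS due to Katta and Sethuraman~\cite{KS06} is not weakly SD-strategyproof. Aziz, Luo, and Rizkallah~\cite{ALR17} showed that, for $n\geq 3$, the same is true of every ex post efficient rule that agrees with PS on strict profiles. A designer who permits ties and insists on these two axioms must therefore depart from PS even at some profiles where nobody reports a tie.

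Their theorem leaves the size of this departure open. Call a rule on the full preference domain an \emph{$\alpha$-extension of PS} if, at every strict profile and for every $k$, each agent receives one of her $k$ best objects with at least $\alpha$ times the probability that PS gives her. Equivalently, she obtains at least $\alpha$ times her PS expected utility for every nonnegative utility function consistent with her ranking. As PS is SD-efficient, the case $\alpha=1$ is exactly the one excluded in~\cite{ALR17}. Can the impossibility be extended to every fixed $\alpha>0$ once $n$ is large?

The obvious candidates suggest that it can. RSD achieves at most $\alpha=O(1/\sqrt n)$ (Example~\ref{ex:rsd}). Mixing RSD with PS does not help, since any positive weight on PS brings back the impossibility (see the remark after Lemma~\ref{lem:transfer}). Our main result is that the answer is nevertheless no.

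\begin{theorem*}
For every $n$, there is a $1/4$-extension of PS that is anonymous, neutral, ex post efficient, and lexicographically strategyproof, hence weakly SD-strategyproof, on the full preference domain.
\end{theorem*}

The rule is a serial dictatorship in which an eating process controls how fast the agents may move down their lists. Like the notion of an extension in~\cite{ALR17}, the comparison with PS concerns strict profiles only. The four axioms hold at all profiles and against all misreports.

We also strengthen the impossibility (Theorem~\ref{thm:limits}). Ex post efficiency and weak SD-strategyproofness force $\alpha\leq 18/19$ for $n\geq4$. Under lexicographic strategyproofness, the best $\alpha$ lies between $1/4$ and $6/7+O(1/n)$. Finally, for $n\geq 10$, every ex post efficient and weakly SD-strategyproof rule sometimes gives an agent, at a strict profile, an object worse than any she could get under PS. So the probabilities of good outcomes can be preserved up to a constant factor, while the probabilities of bad outcomes cannot be preserved up to any factor.

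\paragraph{Related Work}

The closest work is~\cite{ALR17}. Our upper bounds reuse its key step, in which an agent merges objects into one indifference class and efficiency moves all of their probability to one of them. Sethuraman and Ye~\cite{SY14} use this step too. They show that ex post efficiency, envy-freeness, and weak SD-strategyproofness are incompatible under indifferences, which sharpens a result of~\cite{KS06}. For lexicographic strategyproofness, and the fact that PS satisfies it on strict preferences, see Cho~\cite{Cho12} and Schulman and Vazirani~\cite{SV15}.

Che and Kojima~\cite{CK10} show that RSD approaches PS when a fixed set of object types is replicated. Other guarantees for RSD concern aggregate welfare~\cite{BCK11} or envy~\cite{C26}. Abebe et al.~\cite{ACGH20} study an agent-by-agent guarantee, as we do. Their mechanism is cardinal and truthful, their benchmark is the Nash bargaining solution, and their factor is $O(2^{2\sqrt{\log n}})$. They do not impose ex post efficiency.

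Our rule has some familiar ingredients. Serial dictatorship with ties is due to Svensson~\cite{Sv94}, and Krysta et al.~\cite{KMRZ14} treat it through matchings. Generating the order by independent random times is standard; see~\cite{CK10}. The constant $1/4$ comes from balancing the chance of making a request against the chance that it can be met, as in online contention resolution~\cite{FSZ16}. What is new is the pacing of the requests and the proof that it leaves no room for manipulation by creating or breaking ties.

\section{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $n$ objects. A profile $\pref$ gives each agent $i$ a complete and transitive relation $\pref_i$ on $O$. It is \emph{strict} if no agent is indifferent between distinct objects. The \emph{top sets} of $i$ are the sets $\{o':o'\pref_i o\}$ for $o\in O$. They form a chain under inclusion.

A \emph{rule} $f$ maps every profile to a doubly stochastic matrix. We write $f_i(\pref)(S)$ for the probability that $i$ receives an object in $S$. A rule is \emph{anonymous} if it commutes with renaming the agents, and \emph{neutral} if it commutes with renaming the objects. It is \emph{ex post efficient} if each of its outcomes is a lottery over Pareto optimal discrete assignments.

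Fix an agent and the reports of the others, and compare the probabilities of her true top sets when she is truthful and when she misreports. A rule is \emph{weakly SD-strategyproof} if a misreport never raises one of these probabilities without lowering another. It is \emph{lexicographically strategyproof} if every misreport either changes none of them, or lowers the probability of the smallest top set whose probability it changes. The second property implies the first.

At a strict profile, PS lets each agent eat her best remaining object at unit speed during $[0,1]$. Let $e(o)\leq 1$ be the time at which $o$ runs out, and let $s_j(o)=\max\{e(o'):o'\succ_j o\}$, with $\max\emptyset=0$. For every object $o$ and every top set $S$ of an agent $i$,
\begin{equation}\label{eq:ps}
\sum_{j\in N}\bigl(e(o)-s_j(o)\bigr)^+=1
\qquad\text{and}\qquad
\PS_i(\pref)(S)=\max_{o\in S}e(o).
\end{equation}
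A rule $f$ is an \emph{$\alpha$-extension of PS} if $f_i(\pref)(S)\geq\alpha\,\PS_i(\pref)(S)$ for all strict profiles $\pref$, agents $i$, and top sets $S$ of $i$.

\begin{example}[RSD has no constant guarantee]\label{ex:rsd}
Let $n=2m+1$. Agent $0$ ranks $a$ first. The others form $m$ pairs, and both members of pair $h$ rank $b_h$ first and $a$ second. Under PS, agent $0$ has $a$ to herself until time $1/2$. Under RSD, she gets $a$ only if no pair precedes her entirely. This has probability
\[
\int_0^1(1-x^2)^m\,dx\leq\int_0^\infty e^{-mx^2}\,dx<\frac1{\sqrt m}.
\]
\end{example}

\section{Results}

In Example~\ref{ex:rsd}, some agent loses her first choice very early and at once takes $a$. Our rule makes her wait until the lost object has also been eaten.

We first need some language for serial dictatorship with ties. A \emph{bid} is a nonempty set of objects. Let $\mathcal B$ be a family of bids, in which bids of different agents count as different members. Let $\nu(\mathcal B)$ be the size of a maximum matching of the bids to objects that they contain. The \emph{closure} $\cl(\mathcal B)$ is the set of objects covered by every maximum matching. The following facts are standard.

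\begin{lemma}\label{lem:closure}\leavevmode
\begin{enumerate}
\item Adding a bid $B$ to $\mathcal B$ increases $\nu$ if and only if $B\not\subseteq\cl(\mathcal B)$.
\item If each member of $\mathcal B$ belongs to $\mathcal B'$ or is contained in $\cl(\mathcal B')$, then $\cl(\mathcal B)\subseteq\cl(\mathcal B')$.
\item If $o\in B\in\mathcal B$ and $B\setminus\{o\}\subseteq\cl(\mathcal B)$, then $o\in\cl(\mathcal B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both conditions in (i) say that some maximum matching of $\mathcal B$ avoids an object of $B$.

For (ii), take the members of $\mathcal B$ and $\mathcal B'$ together with a new copy of each singleton. On this ground set, $\nu$ is the rank function of a transversal matroid~\cite{EF65}. By (i), $\cl$ records which of the new singletons are spanned, and $\mathcal B'$ spans every member of $\mathcal B$. Hence $\mathcal B'$ spans everything that $\mathcal B$ spans.

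For (iii), a maximum matching that avoids $o$ must match $B$ to another object. Rematching $B$ to $o$ would uncover an object of $\cl(\mathcal B)$.
\end{proof}

Bids will arrive one at a time. An object is \emph{closed} if it lies in the closure of the bids accepted so far, and \emph{open} otherwise. A set is closed if all its objects are. A new bid is \emph{accepted} if it contains an open object, and \emph{rejected} otherwise. By Lemma~\ref{lem:closure}, the accepted bids can all be matched, closed objects stay closed, and the set of closed objects is also the closure of all bids made so far.

\paragraph{The rule}

\emph{Paced serial dictatorship (PSD)} draws independent bidding times $u_j$ with $\Pr[u_j>t]=2^{-t}$. We may assume that they are positive and distinct.

\emph{Phase 1.} Objects are consumed in continuous time. An object is \emph{finished} once one unit of it has been consumed, and $X_t$ denotes the set of objects finished by time $t$, inclusive. Consumption only sets the pace and confers no share of an object.

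For $t\leq u_j$, the \emph{request} $U_j(t)$ of agent $j$ is her smallest top set not contained in $X_t$. At time $u_j$ she bids her request, and the bid is accepted or rejected. In either case her request stays fixed from then on.

Agent $j$ is \emph{at} $o$ at time $t$ if $U_j(t)\setminus X_t=\{o\}$. An object is \emph{contested} if at least two agents are at it and at least one of them has bid. Object $o$ is consumed at speed
\[
v_o(t)=\begin{cases}
\text{the number of agents at $o$}&\text{if $o$ is contested,}\\
1&\text{if $t<1$ and $o$ is closed,}\\[-2pt]
&\quad\text{unfinished, and not contested,}\\
0&\text{otherwise.}
\end{cases}
\]

\emph{Phase 2.} The rejected agents bid again, in the order of their bidding times. Each bids her smallest top set that contains an open object, and is accepted. The outcome is a uniformly random perfect matching of the $n$ accepted bids.

\medskip
Speeds change only when a bid is made, when an object is finished, or at time $1$. So Phase~1 has at most $2n+1$ such \emph{events}, and for the analysis we let it run for all $t\geq0$. We will use two observations.

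First, \emph{only closed objects are consumed}. Indeed, as long as all finished objects are closed, Lemma~\ref{lem:closure}(iii) shows that contested objects are closed. In particular $X_t\neq O$ for $t\leq u_j$, so requests are well defined.

Second, \emph{an object is contested just before it is finished}. The second line in the definition of $v_o$ contributes less than one unit in total, and a contested object remains contested until it is finished.

\begin{lemma}\label{lem:efficient}
Every assignment that PSD can return is Pareto optimal. The indifference class that each agent receives is determined by the reports and the bidding times.
\end{lemma}
\begin{proof}
Finished objects are closed. So in both phases an accepted bid is the bidder's smallest top set that contains an open object. Any perfect matching of the accepted bids gives her an object that was open when her bid was accepted, and hence one from the worst indifference class in that bid. An assignment that all agents weakly prefer to such a matching is again a perfect matching of the accepted bids. It therefore leaves everybody indifferent.
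\end{proof}

\paragraph{Comparison with PS}

At a strict profile, Phase~1 is simple. An agent who has not yet bid is at her best unfinished object. She bids \emph{for} the object she is at, stays there until it is finished, and is at no object afterwards. The first bid for an object is accepted and closes just that object. Later bids for it are rejected. Before time $1$, the speed of a closed object is the number of agents at it.

\begin{lemma}\label{lem:slow}
At a strict profile, no object $o$ is finished before time $e(o)$.
\end{lemma}
\begin{proof}
Take the earliest time $t$ at which some $o$ with $t<e(o)$ is finished. Agent $j$ is at $o$ only after all objects that she prefers are finished. By the choice of $t$, she spends at most $(t-s_j(o))^+$ units of time at $o$ before $t$. Hence $\sum_j(t-s_j(o))^+\geq1$. This sum is strictly increasing in $t$ once it is positive, which contradicts~\eqref{eq:ps}.
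\end{proof}

Waiting could be costly if agents spent most of their time at closed objects. The next lemma rules this out.

\begin{lemma}\label{lem:half}
At a strict profile, conditional on $u_i=t<1$, the Phase~1 bid of agent $i$ is accepted with probability at least $1/2$.
\end{lemma}
\begin{proof}
Fix $u_i=t$ and an object $c$. It suffices to prove
\begin{equation}\label{eq:half}
\Pr[\text{$i$ bids for $c$}]\leq2\Pr[\text{$i$ bids for $c$ and is accepted}]
\end{equation}
and to sum over $c$.

Consider an auxiliary process with the same bidding times in which $c$ is never declared finished. It coincides with the real process until $c$ is finished there. Let $E$ be the event that $i$ is at $c$ at time $t$ in the auxiliary process. Let $J$ be the set of other agents who reach $c$ by time $t$ in that process, and let $d_j$ be their arrival times. Put
\[
D(s)=\sum_{j\in J}(s-d_j)^+,\qquad z=\min_{j\in J}u_j,
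\]
with $z=\infty$ if $J$ is empty.

Once an agent has reached $c$ in the auxiliary process, her bidding time affects nobody's movements. The exponential distribution is memoryless. So, given $E$, $J$, and the arrival times, the variables $u_j-d_j$ for $j\in J$ are independent and have the original distribution. Under this conditioning, $\Pr[z>s]=2^{-D(s)}$ for $s\leq t$.

If $E$ holds and $z>t$, then $c$ is not consumed before $t$. In the real process, $i$ then bids for $c$ and is accepted. This has conditional probability $2^{-D(t)}$.

Let $r\in[0,t]$ be the least time with $D(r)\geq D(t)-1$. Suppose that $i$ bids for $c$ in the real process. Then $c$ is unfinished at $t$, so the processes coincide up to $t$ and $E$ holds. Moreover $z>r$. This is clear if $r=0$, and otherwise $z\leq r$ would mean that at least $D(t)-D(r)=1$ units of $c$ had been consumed. The event $z>r$ has conditional probability $2^{-D(r)}\leq2\cdot2^{-D(t)}$. This proves~\eqref{eq:half}.
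\end{proof}

\paragraph{Incentives}

We now allow indifferences. Fix an agent $i$, her true preference, a misreport, and the reports of the others. A vector $u$ of bidding times determines a \emph{truthful run} and a \emph{deviating run}. Quantities in the latter carry primes.

Two runs \emph{agree at time $t$} if all speeds at $t$ are the same in both, and no bid of $i$ has been accepted by time $t$ in either. Suppose that the other agents have the same bidding times in both runs and that the runs agree at all times before $t$. Then the finished sets and the other agents' requests and bids coincide up to and including $t$.

The argument has two parts. A misreport cannot keep the set that $i$ currently wants open for longer (Lemma~\ref{lem:monotone}). It could still help her further down her list by changing the pace. We show that it can do so only at a strict cost higher up (Lemmas~\ref{lem:test} and~\ref{lem:lex}).

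\begin{lemma}\label{lem:monotone}
Take a truthful and a deviating run whose bidding times differ at most for $i$, and which agree at all times before $t_0$. Let $S$ be a true top set of $i$. Suppose that, in the truthful run, all her smaller top sets are contained in $X_{t_0}$ and $S$ becomes closed at a time $\theta$ before she bids. Then $S$ is closed at time $\theta$ in the deviating run.
\end{lemma}
\begin{proof}
We show that up to time $\theta$ each object has been consumed at least as much in the deviating run as in the truthful run. This holds with equality up to $t_0$.

Suppose that it holds up to some $t\leq\theta$. Then $X_s\subseteq X'_s$ for all $s\leq t$, so each $j\neq i$ satisfies
\begin{equation}\label{eq:ahead}
U'_j(t)=U_j(t)\qquad\text{or}\qquad U_j(t)\subseteq X'_t.
\end{equation}
Thus every bid made by time $t$ in the truthful run is either also made in the deviating run or is closed there. By Lemma~\ref{lem:closure}(ii), every object closed at $t$ in the truthful run is closed at $t$ in the deviating run. For $t=\theta$, this is the assertion of the lemma.

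Now let $t_0\leq t<\theta$. In the truthful run, $i$ requests $S$, which is not closed, so she is at no closed object. Take $o\notin X'_t$ with $v_o(t)>0$. It is closed in both runs. By~\eqref{eq:ahead}, every agent at $o$ in the truthful run is at $o$ in the deviating run. Hence $v_o(t)\leq v'_o(t)$. Objects in $X'_t$ are already fully consumed in the deviating run. The comparison therefore persists until the next event in either run, and induction over the events completes the proof.
\end{proof}

For a true top set $S$, call $u$ an \emph{$S$-loss} if $i$ receives an object in $S$ in the truthful run and an object outside $S$ in the deviating run, whichever final matchings are drawn.

We next describe situations in which a misreport can be exposed. Let $w_1,\dots,w_\ell$ be distinct agents other than $i$, let $o_1,\dots,o_\ell$ be distinct objects, and put $Y_h=\{o_1,\dots,o_h\}$. We allow $\ell=0$. The sequence $(w_h,o_h)_{h\leq\ell}$ is \emph{admissible} if each $o_h$ is the unique best object outside $Y_{h-1}$ both for $w_h$ and for some agent outside $\{w_1,\dots,w_h\}$. If that second agent is $i$, we require this for both of her reports.

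Given such a sequence, the \emph{test bid} of $w_h$ is her smallest top set not contained in $Y_{h-1}$. The test bid of any other agent is her smallest top set not contained in $Y_\ell$. The test bids of $w_1,\dots,w_h$ lie in $Y_h$ and can be matched onto it, so their closure is $Y_h$.

\begin{lemma}\label{lem:test}
Take an admissible sequence, and let $S$ and $S'$ be the test bids of $i$ under her true and her false report. Let $j_1,\dots,j_r$ be distinct agents outside $\{i,w_1,\dots,w_\ell\}$. Let $Z_h$ be the closure of the test bids of $w_1,\dots,w_\ell,j_1,\dots,j_h$. If $S\subseteq Z_r$, and some $Z_h$ contains exactly one of $S$ and $S'$, then $S$-losses have positive probability.
\end{lemma}
\begin{proof}
Let each $w_h$ bid during $(2h,2h+1)$, and let nobody else bid before $2\ell+2$. By induction, in both runs the bid of $w_h$ closes only $o_h$ and makes it contested, so $o_h$ is finished within half a unit of time. At time $2\ell+2$, the objects of $Y_\ell$ are finished and all others are open and unconsumed.

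Let $j_1,\dots,j_r$ bid in this order during $(2\ell+2,\,2\ell+2+1/n)$, with $i$ inserted as described below, and let the remaining agents bid later. Speeds are at most $n$, so no object is finished in this interval and all bids made in it are test bids. For each position of $i$, these requirements on $u$ have positive probability.

If $S'\subseteq Z_h$ and $S\not\subseteq Z_h$, insert $i$ right after $j_h$. Her truthful bid is accepted. Her false bid is rejected, and $S$ is closed once $j_r$ has bid. This is an $S$-loss.

If $S\subseteq Z_h$ and $S'\not\subseteq Z_h$, we may take $h$ to be the least index with $S\subseteq Z_h$. Then $h\geq1$, and the bid of $j_h$ would be accepted if $i$ did not bid. Insert $i$ right before $j_h$. Her truthful bid is accepted. By Lemma~\ref{lem:closure}(i), $S'$ can be matched together with all the bids up to that of $j_h$ that would be accepted without her. So all of these bids are also accepted in the deviating run. They cover $Z_h\supseteq S$ in every final matching, and we again have an $S$-loss.
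\end{proof}

\begin{lemma}\label{lem:lex}
PSD is lexicographically strategyproof.
\end{lemma}
\begin{proof}
Let $S_1\subset S_2\subset\cdots$ be the true top sets of $i$, and let $S_0=\emptyset$. Let $T_k$ be the first time $t\leq u_i$ with $S_k\subseteq X_t$ in the truthful run, and put $T_k=\infty$ if there is none. Call $u$ \emph{$k$-successful} if the truthful Phase~1 bid of $i$ is accepted and contained in $S_k$. Consider the following statement.
\begin{quote}
$(A_k)$\quad For almost every $u$ that is not $k$-successful, the two runs agree at all times before $T_k$.
\end{quote}
Since $T_0=0$, $(A_0)$ is true. Assume $(A_{k-1})$ and write $S=S_k$. We prove that the misreport does not raise the probability of $S$, and that $(A_k)$ holds if this probability is unchanged. The lemma then follows by induction.

We will use the following remark twice. If $u$ is not $k$-successful and $T_{k-1}<\infty$, then in the truthful run $S$ becomes closed at some time $\theta<u_i$. Otherwise $i$ would bid $S$ and be accepted.

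\medskip\noindent
\emph{Step 1: the probability of $S$ does not rise.}
Suppose that $i$ receives an object outside $S$ in the truthful run. Then $u$ is not $k$-successful, so apart from a null set the runs agree before $T_{k-1}$.

If $T_{k-1}=\infty$, then $i$ is rejected in both runs, and the same bids are accepted in both until her turn in Phase~2. At that point $S$ must be closed. If $T_{k-1}<\infty$, the remark and Lemma~\ref{lem:monotone} with $t_0=T_{k-1}$ show that $S$ is closed before $i$ bids in the deviating run. Either way, she misses $S$ in the deviating run too.

Thus the probability of $S$ does not rise, and it falls if $S$-losses have positive probability.

\medskip\noindent
\emph{Step 2: if $S$-losses have probability zero, then $(A_k)$ holds.}
Take a $u$ that is not $k$-successful, for which the runs agree before $T_{k-1}$ but not at all times before $T_k$. By $(A_{k-1})$, it suffices to show that such vectors form a null set.

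Let $t_1\in[T_{k-1},T_k)$ be the first time of disagreement, and let $\theta<u_i$ be given by the remark. In the truthful run, the request of $i$ at $t_1$ is $S$, and she has either not yet bid or been rejected. Let $S'$ be her request at $t_1$ in the deviating run. One of the following holds.
\begin{itemize}
\item[(a)] We have $t_1=u_i$, and the bid $S'$ is accepted.
\item[(b)] Agent $i$ has no accepted bid by time $t_1$ in either run. There is an object $a$ such that, at $t_1$, she is at $a$ in exactly one run and $a$ is contested in that run.
\end{itemize}
Indeed, if (a) fails, then the closed objects, the finished objects, and the other agents' requests at $t_1$ are the same in both runs, and speeds can differ only as in (b).

\medskip\noindent
\emph{Case 1: $t_1<\theta$.}
Then (b) holds and $a$ is closed. As $S$ is not closed, it is in the deviating run that $i$ is at $a$. So $S'$ is closed at $t_1$.

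Replace $u_i$ by any time slightly after $t_1$, before the next event in either run. The truthful bid $S$ is now accepted and the false bid $S'$ is rejected. Apply Lemma~\ref{lem:monotone} to the original truthful run and the new deviating run, with $t_0=T_{k-1}$. It shows that $S$ is closed at $\theta$ in the new deviating run, so $i$ misses $S$ there.

Hence, for the given $u_{-i}$, a whole interval of values of $u_i$ yields $S$-losses. By Fubini's theorem, such $u_{-i}$ form a null set.

\medskip\noindent
\emph{Case 2: $\theta\leq t_1$.}
We show that Lemma~\ref{lem:test} applies, which is a contradiction.

List $X_{t_1}$ as $o_1,\dots,o_m$ in order of finishing, with ties broken arbitrarily, and put $Y_h=\{o_1,\dots,o_h\}$. Just before $o_h$ is finished, it is contested and has the same speed in both runs. At that time, $i$ is therefore at $o_h$ in both runs or in neither. Let $w_h$ be an agent who is then at $o_h$ and has bid. We have $w_h\neq i$: otherwise $u_i<t_1$ and $S,S'\subseteq X_{t_1}$, which excludes both (a) and (b).

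For each agent at $o_h$ at that time, $o_h$ is the unique best object outside $Y_{h-1}$. None of $w_1,\dots,w_{h-1}$ is among these agents, because their requests are fixed and lie in $Y_{h-1}$. So $(w_h,o_h)_{h\leq\ell}$ is admissible for each $\ell\leq m$, and the test bids of the $w_h$ are their actual bids.

Let $t_2=\min(t_1,u_i)$, so that $\theta\leq t_2$, and write $X_{t_2}=Y_{\ell_0}$. The sets $S$ and $S'$ are the smallest top sets of the two reports that are not contained in $Y_{\ell_0}$. For $\ell_0\leq\ell\leq m$, let $J_\ell$ be the set of agents other than $i$ who have bid by $t_2$ and whose bids are not contained in $Y_\ell$. These agents differ from $w_1,\dots,w_\ell$, and their actual bids are their test bids for the sequence of length $\ell$. All other bids made by time $t_2$ by agents other than $i$ lie in $Y_\ell$. Since $S$ is closed at $\theta$, Lemma~\ref{lem:closure}(ii) gives
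\begin{equation}\label{eq:closes}
S\subseteq\cl\bigl(\text{the bids of $w_1,\dots,w_\ell$ and of the agents in $J_\ell$}\bigr).
\end{equation}

Under (a), take $\ell=\ell_0=m$. All bids in~\eqref{eq:closes} precede the accepted bid $S'$, so their closure does not contain $S'$. Lemma~\ref{lem:test} applies to any listing of $J_\ell$.

Under (b), put $o_{m+1}=a$ and $Y_{m+1}=Y_m\cup\{a\}$, and let $w_{m+1}\neq i$ be an agent at $a$ at time $t_1$. She differs from $w_1,\dots,w_m$. Let $\ell\in[\ell_0,m]$ be the largest index for which $Y_\ell$ contains neither $S$ nor $S'$. These two sets are then the test bids of $i$ for the sequence of length $\ell$.

Exactly one of them lies in $Y_{\ell+1}$. For $\ell=m$, this is because $i$ is at $a$ in exactly one run. For $\ell<m$, one of them does by the choice of $\ell$, and one of them contains $a\notin Y_m$. Now list $w_{\ell+1}$ first, followed by the other members of $J_\ell$. Then $Z_1=Y_{\ell+1}$, and $S\subseteq Z_r$ by~\eqref{eq:closes}. So Lemma~\ref{lem:test} applies again.
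\end{proof}

\begin{theorem}\label{thm:main}
For every $n$, PSD is anonymous, neutral, ex post efficient, and lexicographically strategyproof on the full preference domain. It is a $1/4$-extension of PS.
\end{theorem}
\begin{proof}
The definition of PSD is symmetric in the agents and in the objects. Lemmas~\ref{lem:efficient} and~\ref{lem:lex} give the other two axioms.

Let $\pref$ be strict, let $S$ be a top set of $i$, and put $\tau=\PS_i(\pref)(S)$. By~\eqref{eq:ps} and Lemma~\ref{lem:slow}, $S$ has an unfinished object at all times before $\tau$. So if $u_i<\tau$, the bid of $i$ is contained in $S$. By Lemma~\ref{lem:half}, she receives an object in $S$ with probability at least
\[
\tfrac12\Pr[u_i<\tau]=\tfrac12\bigl(1-2^{-\tau}\bigr)\geq\frac{\tau}{4}.
\]
The last step uses the concavity of $1-2^{-\tau}$ on $[0,1]$.
\end{proof}

\paragraph{Limits on approximate extensions}

The next lemma isolates the step used in~\cite{ALR17}, in the three forms that we need.

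\begin{lemma}\label{lem:transfer}
Let $f$ be ex post efficient and weakly SD-strategyproof. Fix the reports of the agents other than $i$, and suppose that each of them strictly prefers every object in a set $A$ to an object $b\notin A$. Suppose that some report gives $i$ probability $\gamma$ of $A\cup\{b\}$. Then a strict report with $b$ first gives her $b$ with probability at least $\gamma$, provided that one of the following holds:
\begin{enumerate}
\item $O\setminus(A\cup\{b\})=\{c\}$ and the report ranks $c$ second;
\item $f$ is lexicographically strategyproof;
\item $\gamma=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the preference that is indifferent within $A\cup\{b\}$ and places all other objects in one lower class. By weak SD-strategyproofness, reporting it gives $i$ probability at least $\gamma$ of $A\cup\{b\}$. With this report, no Pareto optimal assignment gives her an object in $A$, since she could swap with the holder of $b$. So her lottery $x$ has $x(b)\geq\gamma$ and $x(A)=0$.

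Suppose that the strict report gave $b$ probability less than $\gamma$, and regard it as her true preference. Then $x$ is lexicographically better for her. In cases (i) and (iii), $x$ even strictly SD-dominates her truthful lottery. Each case is a contradiction.
\end{proof}

As a first application, take the three-agent instance of~\cite{ALR17}, in which agents $1$ and $2$ report $a,b,c$ and $a,c,b$. The mixture $(1-\beta)\mathit{RSD}+\beta\PS$ gives agent $3$ probability $5/6$ of $\{a,b\}$ if she reports $a,b,c$. It gives her probability $5/6-\beta/12$ of $b$ if she reports $b,c,a$. So for $\beta>0$ the mixture has no ex post efficient and weakly SD-strategyproof extension.

For the last two parts of the following theorem, we apply the lemma to many agents at the same profile.

\begin{theorem}\label{thm:limits}
Let $f$ be ex post efficient and weakly SD-strategyproof on the full preference domain.
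\begin{enumerate}
\item If $n\geq4$ and $f$ is an $\alpha$-extension of PS, then $\alpha\leq18/19$.
\item If $n\geq8q+2$ for an integer $q\geq1$ and $f$ is a lexicographically strategyproof $\alpha$-extension of PS, then $\alpha\leq(6q+2)/(7q+2)$.
\item If $n\geq10$, there are a strict profile $\pref$, an agent $i$, and a top set $S$ of $i$ with $f_i(\pref)(S)<1=\PS_i(\pref)(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
As in~\cite{ALR17}, it suffices to treat the smallest $n$ in each part. For larger $n$, add agents with strict preferences who each rank a different new object first, and append the new objects to the original agents' lists in a fixed strict order. Both PS and every Pareto optimal assignment give the new agents their first choices. So $f$ induces a rule for the original agents with the same properties.

(i) Consider the profile
\begin{align*}
\pref_1:&\quad a,a',b,c\\
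\pref_2,\ \pref_3:&\quad a,a',c,b\\
\pref_4:&\quad b,c,a,a'
\end{align*}
and let $A=\{a,a'\}$. PS gives agents $2$ and $3$ probability $2/3$ of $A$, and gives agent $1$ probability $5/6$ of $A\cup\{b\}$.

If agent $4$ reports $a,a',b,c$ instead, then $A$ runs out at time $1/2$ and she shares $b$ with agent $1$ until time $1$. Under $f$, that report therefore gives her probability at least $\alpha$ of $A\cup\{b\}$. By Lemma~\ref{lem:transfer}(i), she receives $b$ with probability at least $\alpha$ at the displayed profile. Adding up the shares of the three objects in $A\cup\{b\}$ gives $\alpha(2/3+2/3+5/6+1)\leq3$, that is, $\alpha\leq18/19$.

(ii) Let $r=4q+1$ and $n=2r$. Partition $O$ into sets $A$, $\{b_1,\dots,b_r\}$, $V$, and $W$, with $|A|=2q+1$ and $|V|=|W|=q$. For $j=1,\dots,r$, let
\begin{align*}
\pref_j:&\quad A,\ b_j,\ V,\ \dots\\
\pref_{r+j}:&\quad b_j,\ W,\ A,\ \dots
\end{align*}
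Each set is listed in a fixed strict order, and the unlisted objects follow in any strict order. Under PS, $A$ runs out at time $(2q+1)/r$, each $b_j$ at time $(3q+1)/r$, and $V$ and $W$ at time $1$.

Suppose that agent $r+j$ alone switches to a strict report beginning with $A,b_j$. Then $A$ runs out at time $1/2$, and each $b_h$ with $h\neq j$ at time $3/4$. From then on, $V$ and $W$ are each eaten by $4q$ agents, so they last until time $1$. Agents $j$ and $r+j$ thus share $b_j$ undisturbed during $[1/2,1]$. So PS gives agent $r+j$ an object in $A\cup\{b_j\}$ with certainty.

All agents other than $r+j$ prefer every object in $A$ to $b_j$. By Lemma~\ref{lem:transfer}(ii), at the displayed profile $f$ gives $b_j$ to agent $r+j$ with probability at least $\alpha$, for every $j$. It also gives agent $j$ probability at least $\alpha(3q+1)/r$ of $A\cup\{b_j\}$. Adding up yields $\alpha(r+3q+1)\leq r+2q+1$, which is the stated bound.

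(iii) Suppose that, at strict profiles, $f$ gives probability $1$ to every top set to which PS does. Use the profiles of (ii) with $q=1$. By Lemma~\ref{lem:transfer}(iii), at the displayed profile agent $5+j$ receives $b_j$ with certainty for $j=1,\dots,5$. PS gives agent $j$ probability $1$ of $A\cup\{b_j\}\cup V$. So under $f$, the five agents $1,\dots,5$ all receive objects in $A\cup V$. This set has only four objects.
\end{proof}

We have shown that the impossibility of Aziz, Luo, and Rizkallah extends to $\alpha$-extensions of PS for $\alpha>18/19$ and $n\geq4$, and that it fails for $\alpha\leq1/4$ however large $n$ is. The best constant remains undetermined. We also do not know whether a constant guarantee is possible with SD-efficiency in place of ex post efficiency, or at profiles with ties when the benchmark is the rule of Katta and Sethuraman.

\begin{thebibliography}{99}

\bibitem{AS98} A. Abdulkadiro\u{g}lu and T. S\"onmez. Random serial dictatorship and the core from random endowments in house allocation problems. \emph{Econometrica} 66(3), 1998.

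\bibitem{ACGH20} R. Abebe, R. Cole, V. Gkatzelis, and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. In \emph{Proceedings of SODA}, 2020. arXiv:1903.07797.

\bibitem{ALR17} H. Aziz, P. Luo, and C. Rizkallah. Incompatibility of efficiency and strategyproofness in the random assignment setting with indifferences. \emph{Economics Letters} 160:46--49, 2017. arXiv:1604.07540.

\bibitem{BCK11} A. Bhalgat, D. Chakrabarty, and S. Khanna. Social welfare in one-sided matching markets without money. arXiv:1104.2964, 2011.

\bibitem{BM01} A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100(2):295--328, 2001.

\bibitem{CK10} Y.-K. Che and F. Kojima. Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica} 78(5):1625--1672, 2010.

\bibitem{Cho12} W. J. Cho. Probabilistic assignment: A two-fold axiomatic approach. Working paper, 2012.

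\bibitem{C26} F. Connor, M. Dupr\'e la Tour, L.-R. Langevin, V. V. Narayan, N. Ndiaye, N. Rahman, and A. Vetta. Random serial dictatorship is $\sqrt2$-envy-free. arXiv:2607.03463, 2026.

\bibitem{EF65} J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. \emph{Journal of Research of the National Bureau of Standards} 69B:147--153, 1965.

\bibitem{FSZ16} M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. In \emph{Proceedings of SODA}, 2016.

\bibitem{KS06} A.-K. Katta and J. Sethuraman. A solution to the random assignment problem on the full preference domain. \emph{Journal of Economic Theory} 131(1):231--250, 2006.

\bibitem{KMRZ14} P. Krysta, D. Manlove, B. Rastegari, and J. Zhang. Size versus truthfulness in the house allocation problem. In \emph{Proceedings of EC}, 2014.

\bibitem{SV15} L. J. Schulman and V. V. Vazirani. Allocation of divisible goods under lexicographic preferences. In \emph{Proceedings of FSTTCS}, 2015.

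\bibitem{SY14} J. Sethuraman and C. Ye. A note on the assignment problem with uniform preferences. arXiv:1412.6078, 2014.

\bibitem{Sv94} L.-G. Svensson. Queue allocation of indivisible goods. \emph{Social Choice and Welfare} 11:323--330, 1994.

\end{thebibliography}

\end{document}
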